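# Limits of Outlier-Robust Tensor Clustering with Missing Entries via Additive Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust tensor low-rank representation (OR-TLRR) has an extension to incomplete data. In simulations it detects all outliers with 20% of the entries missing, under Fourier, cosine and random orthogonal transforms alike. This paper determines how far any method can push this result, for $n$ samples from the same random model and tensor subspaces whose real dimension $d=rn_3$ polynomially exceeds $n$. For every mask shared by the samples, we give a criterion for exact recovery that is necessary and sufficient up to a constant factor. Over all masks, the least number of entries per sample is of order $\sqrt{d\log n}+(d^2\log n/n)^{1/3}$ under the Fourier and cosine transforms, and a contiguous crop attains it. Under a random orthogonal transform no mask does as well on long tubes: the exponent of $n_3$ rises from $2/3$ to $3/4$. Independent random sampling is no better than the worst shared mask.

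## 1 INTRODUCTION

We study how much of a 3-way tensor must be seen before its outlying samples can be found. Formally, let

$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},$$

where the lateral slices of $\mathcal L_0$ come from a union of tensor subspaces of dimension $r$, and the nonzero lateral slices of $\mathcal E_0$, indexed by $\Theta_0$, are outliers. Only the entries in a known set, the *mask*, are observed. The task is to find $\Theta_0$ and cluster the other samples.

Wu (2024) proposed OR-TLRR for complete data and a zero-filled variant, OR-TLRR-EWZF, for incomplete data. The variant is motivated by the concern that completing first and clustering afterwards is suboptimal. It has no theoretical guarantee, but it recovers $\Theta_0$ exactly in simulations with 10% and 20% of the entries missing. It does so under the Discrete Fourier Transform (DFT), the Discrete Cosine Transform (DCT) and a Random Orthogonal Matrix (ROM). This leaves open how many entries are needed, which ones are useful, and whether the transform matters.

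Our contributions are as follows.

- We characterize, up to a constant factor, the shared masks that permit exact outlier detection. The lower bound holds for every estimator, and a convex program attains it.
- We prove a lower bound for arbitrary masks. Under the DFT it is expressed by the additive energy of the mask, that is, its number of additive quadruples.
- We find the optimal number of entries per sample, up to a constant for the DFT and DCT and up to a logarithm for a ROM. These numbers differ polynomially on long tubes. Both are polynomially smaller than the number needed for completion.

## 2 RELATED WORK

Recovery with outliers and complete data was analyzed by Liu et al. (2012) for matrices, and by Zhou and Feng (2017) and Wu (2024) for tensors. For incomplete matrices, Tsakiris and Vidal (2018) give sufficient conditions for zero-filled sparse subspace clustering. Pimentel-Alarcón and Nowak (2016) determine what is needed to identify the subspaces, which requires more entries per sample than the subspace dimension. Wang et al. (2016) observe experimentally that clustering can succeed where completion fails. Li et al. (2017) test whether an incomplete signal belongs to a tensor subspace that is given. We know of no earlier sampling threshold for outlier detection among unknown tensor subspaces.

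The closest work to our lower bound is that of Brennan et al. (2021). They show that counts of 4-cycles and other small subgraphs decide whether a masked Wishart matrix can be distinguished from Gaussian noise. Our energy reduces to a count of closed 4-walks when $n_3=1$. For tensors, an entrywise mask couples all slices in the transform domain, so matrix results cannot be applied slice by slice. This coupling produces the dependence on additive structure and on the transform.

Our proof combines Stein's identity with the logarithmic Sobolev inequality, in the spirit of Ledoux et al. (2015), and expands the resulting score over walks in the mask. Our convex program and its dual certificate follow the analysis of planted clusters by Chen and Xu (2016). Deleting the diagonal of a Gram matrix, and the two regimes in our criterion, have counterparts for Gaussian mixtures (Ndaoud, 2022). Difference counts also appear in Toeplitz covariance estimation (Eldar et al., 2020), where a good mask covers every lag. Here a good mask repeats few lags.

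## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Notations

We write $n=n_2$, $K=n_3$ and $d=rK$. Sample $j$ is a vector $x_j$ indexed by pairs $(a,t)$, with row $a\in[n_1]$ and position $t\in\{0,\dots,K-1\}$. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean, spectral, Frobenius and nuclear norms. The entrywise product is $\circ$.

The transform $F$ is either a real orthogonal $K\times K$ matrix or the unitary DFT. The $k$-th transformed slice of $x$ is $\hat x^{(k)}(a)=\sum_tF_{kt}x(a,t)$. The t-product $*_F$ multiplies transformed slices. We set $\nu=K\max_{k,t}|F_{kt}|^2$. Thus $\nu\le2$ for the DFT and the orthonormal DCT-II.

### 3.2 Preliminaries

**Definition 1 (Random model).** The samples are partitioned uniformly at random into clusters $C_1,\dots,C_c$ and an outlier set $\Theta_0$, all of prescribed sizes. Outliers are standard Gaussian vectors. For $j\in C_\ell$,
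$$x_j=r^{-1/2}\mathcal A_\ell*_F\mathcal B_j,$$
where $\mathcal A_\ell\in\mathbb R^{n_1\times r\times K}$ and $\mathcal B_j\in\mathbb R^{r\times1\times K}$ have standard Gaussian entries. All these objects are independent.

Up to scale, this is the synthetic model of Wu (2024), with fixed class sizes and with outliers matched to the expected energy of the authentic samples. Even when $\mathcal A_\ell$ is known, an authentic sample is a Gaussian vector of rank $d$. It therefore cannot be completed from fewer than $d$ entries.

Throughout, $\epsilon\in(0,1)$ is fixed, $n\to\infty$, and

$$r\le n_1\le n,\qquad n^{1+\epsilon}\le d\le n^{1/\epsilon},\qquad \nu\le\log^2n,\qquad |C_\ell|,\,|\Theta_0|\ge\epsilon n. \tag{1}$$

Constants, including those in $\lesssim$, depend only on $\epsilon$, and on a fixed $\delta>0$ where one appears.

**Definition 2 (Mask).** A mask lists the observed positions $\Omega_{aj}$ in row $a$ of sample $j$. It may depend on $F$, but is independent of the labels and the data. Define the $K\times K$ matrices
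$$P_{aj}(k,l)=\sum_{t\in\Omega_{aj}}F_{kt}\overline{F_{lt}},\qquad \Gamma_j^{ab}=P_{aj}\circ\overline{P_{bj}}.$$
A mask is *shared* if $\Omega_{aj}$ does not depend on $j$, and we then omit $j$.

With $w_{tt'}=(F_{kt}\overline{F_{kt'}})_k\in\mathbb C^K$, we have

$$\Gamma^{ab}_j=\sum_{t\in\Omega_{aj},\,t'\in\Omega_{bj}}w_{tt'}w_{tt'}^H,\qquad |P_{aj}(k,l)|\le\frac{\nu|\Omega_{aj}|}K,\qquad \operatorname{tr}P_{aj}=\|P_{aj}\|_F^2=|\Omega_{aj}|. \tag{2}$$

Let $\mathbb H$ be the Euclidean space of real symmetric matrices $H$, indexed by pairs $(a,t)$, that are block diagonal in the transform domain. This means $\widehat{Hx}^{(k)}=H_k\hat x^{(k)}$ for some $n_1\times n_1$ blocks $H_k$. The orthogonal projection $\Pi$ of symmetric matrices onto $\mathbb H$ keeps these diagonal blocks.

For a set $\Omega$ of pairs, $H_\Omega$ is $H$ with all entries outside $\Omega\times\Omega$ set to zero. The *mask operator* $\Gamma(H)=\Pi(H_\Omega)$ on $\mathbb H$ satisfies $\langle H,\Gamma H\rangle=\|H_\Omega\|_F^2$, so $0\preceq\Gamma\preceq I$.

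## 4 OUTLIER DETECTION WITH A SHARED MASK

This section gives the criterion and the method that attains it. All proofs are in the supplementary material.

### 4.1 Information in a Mask

For a shared mask $\Omega$, define, counting eigenvalues with multiplicity,

$$\mathcal I(\Omega)=\sum_{a,b}\ \sum_{\gamma\in\operatorname{spec}\Gamma^{ab}}\min\Big\{\frac\gamma r,\ \frac{n\gamma^2}{r^2}\Big\}.$$

Under the DFT, $w_{tt'}$ depends only on the lag $t-t'$ modulo $K$, and different lags give orthogonal vectors of squared norm $1/K$. Let $N_{ab}(h)$ count the pairs in $\Omega_a\times\Omega_b$ with lag $h$. Then

$$\mathcal I(\Omega)=\sum_{a,b,h}\min\Big\{\frac{N_{ab}(h)}d,\ \frac{nN_{ab}(h)^2}{d^2}\Big\}.$$

The contribution of a lag thus grows quadratically with its multiplicity, until that multiplicity reaches $d/n$. The next lemma expresses this for any transform.

**Lemma 1.** *If a shared mask has $M$ entries and $R=\sum_{a,b}\operatorname{rank}\Gamma^{ab}$, then*
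$$\mathcal I(\Omega)\ge\frac12\min\Big\{\frac{M^2}d,\ \frac{nM^4}{d^2R}\Big\}.$$

### 4.2 Formulation of the Convex Program

If $|\Omega|>n^{-\epsilon/5}d$, first discard entries until $\lfloor n^{-\epsilon/5}d\rfloor$ remain. Set

$$\Psi=(\Gamma+\tfrac rnI)^{-1/2},\qquad V=\Gamma\Psi^2,\qquad g=\tfrac2r\operatorname{tr}(\Gamma V),\qquad \varphi_j=\Psi\Pi\big((x_jx_j^T-I)_\Omega\big).$$

Under the DFT, $\varphi_j$ is a weighted list of the lagged correlations within sample $j$. Form the affinity matrix $S_{ij}=\langle\varphi_i,\varphi_j\rangle$ for $i\ne j$, with $S_{jj}=0$, and solve

$$\min_{Z\in[0,1]^{n\times n}}\ \frac{\epsilon ng}{10}\|Z\|_*-\Big\langle S-\frac g2\mathbf 1\mathbf 1^T,\ Z\Big\rangle. \tag{3}$$

This is a convex program of polynomial size. Its target is $Z_\star=\sum_\ell\mathbf 1_{C_\ell}\mathbf 1_{C_\ell}^T$, whose zero columns are the outliers.

### 4.3 Exact Recovery Criterion

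**Theorem 1.** *Assume (1). There is a constant $C$ such that the following hold for every shared mask.*

*(i) Every estimator satisfies $\mathbb P(\hat\Theta=\Theta_0)\le C\,\mathcal I(\Omega)/\log n+o(1)$.*

*(ii) If $\mathcal I(\Omega)\ge C\log n$, then $Z_\star$ is the unique solution of (3) with probability $1-o(1)$.*

Part (i) applies in particular to OR-TLRR-EWZF with any parameter, and to any method that completes the tensor first.

## 5 OUTLIER DETECTION WITH ARBITRARY MASKS

### 5.1 A Lower Bound by Energy

We now allow a different pattern for each sample. Let $\Phi_{kl}$ be the $n_1\times n$ matrix with entries $P_{aj}(k,l)$, and define

$$\mathsf S=\frac1{nr}\sum_{j,k}\Big(\sum_aP_{aj}(k,k)\Big)^2,\qquad \mathsf E=\frac1{nr^2}\sum_{k,l}\|\Phi_{kl}^H\Phi_{kl}\|_F^2 .$$

Under the DFT, $nd^2\mathsf E$ counts the quadruples of observed tensor entries $(a,i,t_1)$, $(a,j,t_2)$, $(b,j,t_3)$, $(b,i,t_4)$ with $t_1+t_3\equiv t_2+t_4\pmod K$. This is the additive energy of the mask.

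**Theorem 2.** *Assume (1), and let each sample have at most $n^{-\delta}d$ observed entries. Then every estimator satisfies*
$$\mathbb P(\hat\Theta=\Theta_0)\le C\,\mathsf S/\log n+o(1).$$
*If also $\max_{k,l}\|\Phi_{kl}\|\le n^{-\delta}r$, then the same bound holds with $\mathsf E$ in place of $\mathsf S$.*

### 5.2 The Optimal Number of Entries

Define

$$M_0=(d\log n)^{1/2},\qquad M_1=\Big(\frac{d^2\log n}n\Big)^{1/3},\qquad M_2=\Big(\frac{d^2K\log n}n\Big)^{1/4},\qquad M_3=\sqrt{n_1}\,M_2.$$

By (1), all four are $o(n^{-\epsilon/5}d)$. The *crop* of size $M$ is the shared mask formed by the first $M$ pairs $(a,t)$ in lexicographic order. A mask *suffices* if (3) returns $Z_\star$ with probability $1-o(1)$. It *fails* if, for large $n$, every estimator finds $\Theta_0$ with probability at most $1/10$.

**Theorem 3.** *Assume (1). There are constants $c_0,C_0>0$ with the following properties.*

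*(a) Under the DFT or DCT, a crop of size at least $C_0(M_0+M_1)$ suffices. Under any transform with $\nu\le2$, every mask with at most $c_0(M_0+M_1)$ entries per sample fails.*

*(b) Under any transform, a crop of size at least $C_0(M_0+M_2)$ suffices. With probability $1-o(1)$ over a Haar orthogonal $F$, every mask with at most $c_0(M_0+M_2)/\log n$ entries per sample fails.*

*(c) Under any transform, every shared mask of size at least $C_0(M_0+M_3)$ suffices. Observing all entries independently with a common probability fails if the expected number per sample is at most $c_0(M_0+M_3)$.*

Since $M_1$ scales as $n_3^{2/3}$ and $M_2$ as $n_3^{3/4}$, a ROM is polynomially worse than the DFT and DCT once $n_3\ge n^{1+\delta}$. This holds even if the mask is designed for the realized matrix. With complete data, in contrast, the DCT and ROM models differ only by a known rotation of the tubes.

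The table lists entries per sample without logarithms, for $r\asymp n_1\asymp n$ as in the simulations of Wu (2024).

| | $n_3=n$ | $n_3=n^5$ |
|---|---|---|
| Best mask, DFT or DCT | $n$ | $n^{11/3}$ |
| Best mask, ROM | $n$ | $n^4$ |
| Independent sampling (lower bound) | $n^{3/2}$ | $n^{9/2}$ |
| Completion (lower bound) | $n^2$ | $n^6$ |

## 6 CONCLUSION

We determined which shared masks permit exact outlier detection in the random tensor subspace model, and how few entries any mask can use. The answer depends on the additive structure of the mask and on the transform. We have not shown that OR-TLRR-EWZF itself attains these limits, and for independent sampling we proved only the lower bound. Sharp constants and adaptive sampling are left for future work.

---

# Supplementary Material

## A EXTENSION OF PRELIMINARIES

### A.1 Standard Inequalities

An event is *overwhelming* if its probability is $1-n^{-\omega(1)}$. We put $q=\log^2n$ and use the following facts.

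**(F1) Bessel's inequality for Hermite expansions.** If $y$ is Gaussian with covariance $\succeq\lambda I$ and $f\in C_c^\infty$, then $\|\mathbb E\nabla^mf(y)\|_F^2\le m!\,\lambda^{-m}\,\mathbb Ef(y)^2$.

**(F2) Gaussian logarithmic Sobolev inequality.** A smooth positive density $\pi$ satisfies $\mathrm{KL}(\pi\,\|\,N(0,I))\le\frac12\mathbb E_\pi|\nabla\log\pi(y)+y|^2$.

**(F3) Gaussian concentration.** Let $y$ be centered Gaussian with covariance $\preceq2I$, and let $H$ be symmetric. Then $\operatorname{Var}(y^THy)\le8\|H\|_F^2$. With probability at least $1-2e^{-u}$, the form deviates from its mean by $O(\|H\|_F\sqrt u+\|H\|u)$ (Hanson–Wright). For locally Lipschitz $G$, we have $\|G-\mathbb EG\|_{L^q}\lesssim\sqrt q\,\|\nabla G\|_{L^q}$ (Pisier, 1986).

**(F4) Matrix concentration.** Let $Y_i$ be independent symmetric matrices of dimension $n^{O(1)}$. If they are centered, symmetrization and Theorem A.1 of Chen et al. (2012) give
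$$\Big(\mathbb E\Big\|\sum Y_i\Big\|^q\Big)^{1/q}\lesssim\sqrt q\,\Big\|\sum\mathbb EY_i^2\Big\|^{1/2}+q\,\big(\mathbb E\max_i\|Y_i\|^q\big)^{1/q}.$$
If instead $0\preceq Y_i\preceq bI$, then $\|\sum Y_i\|\lesssim\|\sum\mathbb EY_i\|+b\log n$ with probability at least $1-n^{-10}$ (Tropp, 2012, Theorem 1.1).

### A.2 Covariance of a Cluster

Let $\alpha_1,\dots,\alpha_r$ be the lateral slices of a basis $\mathcal A$, viewed as standard Gaussian vectors. Given $\mathcal A$, the samples of its cluster are independent $N(0,\Sigma)$ vectors, where
$$\Sigma=\frac1r\sum_{m=1}^r\Pi(\alpha_m\alpha_m^T).$$
Indeed, both sides have the blocks $\Sigma_k=\frac1r\sum_m\hat\alpha_m^{(k)}\hat\alpha_m^{(k)H}$.

Put $\Delta=\Sigma-I$ and $\Delta^{ab}=(\Delta_k(a,b))_k\in\mathbb C^K$. Any linear functional of $\Delta$ is an average of $r$ independent centered quadratic forms. Hence

$$\mathbb E\langle H,\Delta\rangle^2=\tfrac2r\|H\|_F^2\quad(H\in\mathbb H),\qquad \mathbb E|z^H\Delta^{ab}|^2\le\tfrac2r|z|^2\quad(z\in\mathbb C^K). \tag{4}$$

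Split each $\Pi(\alpha_m\alpha_m^T)/r$ into its blocks, keeping $k$ and $-k$ together under the DFT. This writes $\Sigma=\sum_iX_i$ with at most $d$ independent positive semidefinite terms $X_i\in\mathbb H$. If $|\Omega|=M$, then $\tau_i=\operatorname{tr}(X_i)_\Omega$ is a nonnegative Gaussian quadratic form, and

$$\|(X_i)_\Omega\|_F\le\tau_i,\qquad \mathbb E\tau_i\le2\nu M/d. \tag{5}$$

**Lemma 2.** *Let $|\Omega|=M\le n^{-\delta}d$, and let $U$ be an operator on $\mathbb H$ that commutes with $\Gamma$ and satisfies $0\preceq U\preceq I$. Then $\|(U\Delta)_\Omega\|\le1/2$ with overwhelming probability.*

*Proof.* Put $Y_i=(U(X_i-\mathbb EX_i))_\Omega$. Since $U\Gamma U\preceq\Gamma$, we have $\|Y_i\|_F\le\tau_i+\mathbb E\tau_i$. So the $L^q$ norm of $\max_i\|Y_i\|$ is $O(q\nu M/d)$.

Let $(E_s)$ be an orthonormal eigenbasis of $U$, with eigenvalues $u_s$. By (4),
$$\sum_i\mathbb EY_i^2=\frac2r\sum_su_s^2\,\big((E_s)_\Omega\big)^2\preceq\mathbb E(\Delta_\Omega)^2\preceq\sum_i\mathbb E\big[\tau_i(X_i)_\Omega\big]\preceq\frac{6\nu M}dI.$$
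The last step uses Cauchy–Schwarz, the bound $\mathbb EQ^2\le3(\mathbb EQ)^2$ for nonnegative Gaussian quadratic forms, and $\sum_i\mathbb EX_i=I$.

By (F4), the $L^q$ norm of $\|(U\Delta)_\Omega\|$ is $o(1)$. Markov's inequality completes the proof. ∎

## B PROOF OF LEMMA 1

The function $\psi(x)=nx^2/(1+nx)$ is increasing and convex on $[0,\infty)$. It lies between $\frac12\min\{x,nx^2\}$ and $\min\{x,nx^2\}$. By (2) and Cauchy–Schwarz,
$$\sum_{a,b}\operatorname{tr}\Gamma^{ab}=\sum_k\Big(\sum_aP_a(k,k)\Big)^2\ge \frac{M^2}K.$$
Jensen's inequality over the $R$ nonzero eigenvalues gives $\mathcal I(\Omega)\ge R\,\psi(M^2/(dR))$, which proves the claim. ∎

Deleting rows of the mask only removes terms from $\mathcal I$, so the lemma can also be applied to any subset of rows. Since $R\le n_1^2K$, it gives in particular

$$\mathcal I(\Omega)\ge\tfrac12\min\{(M/M_0)^2,(M/M_3)^4\}\log n. \tag{6}$$

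## C PROOFS OF THEOREM 2 AND THEOREM 1(i)

Section C.1 reduces outlier detection to the divergence contributed by one sample. Section C.2 bounds that divergence. Sections C.3 and C.4 apply the bound. We assume that each sample has at most $n^{-\delta}d$ observed entries, which Section C.4 justifies for Theorem 1(i).

### C.1 Reduction to One Sample

Let $\eta=1/(n_1nK)$ and $\beta=1-\eta$. Replace every observed entry $x$ by $y=\sqrt\beta\,x+\sqrt\eta\,z$, with independent standard Gaussian $z$. The outliers keep their law. An authentic sample now has conditional covariance $I+\beta\Delta$, restricted to its observed entries.

By Lemma 2 with $U=I$, all these restrictions of $\Delta$ have norm at most $1/2$ with overwhelming probability. On that event, the old and new conditional laws have divergence $O(\eta^2n_1nK)=o(1)$. The replacement therefore changes success probabilities by $o(1)$, and we work with $y$ from now on.

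For $j\in J\subseteq[n]$, let $\pi_J$ be the density of $(y_i)_{i\in J}$ when all of $J$ lies in one cluster. Define
$$\mathrm{KL}_{J,j}=\mathrm{KL}\big(\pi_J\,\big\|\,\pi_{J\setminus j}\otimes N(0,I)\big).$$

**Lemma 3.** *If $\mathrm{KL}_{J,j}\le b_j$ for all $j\in J\subseteq[n]$, then*
$$\mathbb P(\hat\Theta=\Theta_0)\le\frac{n^{-1}\sum_jb_j+\log2}{\log(\epsilon n)}.$$

*Proof.* Choose $j^*$ uniformly from $C_1$. Reveal $J_0=C_1\setminus j^*$ and the index sets of the other clusters. Then $j^*$ is uniform on the remaining set $T=\Theta_0\cup\{j^*\}$, and finding $\Theta_0$ means finding $j^*$.

Take as reference the law under which all of $T$ are outliers. The law given $j^*=j$ has divergence $\mathrm{KL}_{J_0\cup j,\,j}$ from it. Apply Fano's inequality and average over the revealed sets, noting that $j^*$ is marginally uniform on $[n]$. ∎

### C.2 Expansion over Walks

Fix $j\in J$, and write $y=(y_i)_{i\in J}$. Let $D_k$ be the $n_1\times n_1$ matrix of commuting differential operators
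$$D_k(a,b)=\sum_{i\in J}\ \sum_{t\in\Omega_{ai},\,t'\in\Omega_{bi}}w_{tt'}(k)\,\frac{\partial^2}{\partial y_i(a,t)\,\partial y_i(b,t')}.$$
We write $D_k^s$ for its $s$-th matrix power.

**Lemma 4.** *For $f\in C_c^\infty$ and $s_0\ge1$,*
$$\mathbb E[\Delta_k(a,b)f]=\sum_{s=1}^{s_0}\Big(\frac\beta r\Big)^s\mathbb E[D_k^s(a,b)f]+\Big(\frac\beta r\Big)^{s_0}\sum_{a'}\mathbb E\big[\Delta_k(a',b)\,D_k^{s_0}(a,a')f\big].$$

*Proof.* First take $f(y)=\exp(\mathrm i\sum_i\theta_i^Ty_i)$, with each $\theta_i$ supported on the observed entries of sample $i$. Put $\Lambda=\Pi(\sum_i\theta_i\theta_i^T)$. Then $D_k(a,b)f=-\Lambda_k(a,b)f$, and
$$\mathbb E[f\mid\mathcal A]=e^{-\eta|\theta|^2/2}\prod_{m=1}^r\exp\Big(-\frac\beta{2r}\alpha_m^T\Lambda\alpha_m\Big).$$

After reweighting by this factor, each $\alpha_m$ is centered Gaussian with covariance $(I+\beta\Lambda/r)^{-1}$. This matrix belongs to $\mathbb H$, so it is also the reweighted mean of $\Sigma$. Thus $(I+\beta\Lambda/r)\,\mathbb E[\Sigma f]=\mathbb E[f]\,I$. In block $k$ this reads
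$$\mathbb E[\Delta_k(a,b)f]=\frac\beta r\sum_{a'}\mathbb E\big[\Sigma_k(a',b)\,D_k(a,a')f\big].$$

Fourier inversion extends this identity to $C_c^\infty$. Substituting $\Sigma_k=I+\Delta_k$ gives the case $s_0=1$. Applying that case to the remainder gives the rest by induction. ∎

Write $D_k^s(a,b)$ as the contraction of $\nabla^{2s}$ with a coefficient tensor $T_k^{s,ab}$, as follows. Take a walk $a=a_0,i_1,a_1,\dots,i_s,a_s=b$ with all $i_m\in J$, and positions $t_m\in\Omega_{a_{m-1}i_m}$ and $t_m'\in\Omega_{a_mi_m}$. This choice contributes the entry $\prod_mw_{t_mt_m'}(k)$. Different choices give different ordered tuples of variables. Hence the Gram matrix of these tensors is

$$G_s^{ab}(k,l):=\sum_{\text{entries}}T_k^{s,ab}\,\overline{T_l^{s,ab}}=\big[(\Phi_{kl,J}\Phi_{kl,J}^H)^s\big]_{ab}, \tag{7}$$

where $\Phi_{kl,J}$ consists of the columns of $\Phi_{kl}$ indexed by $J$.

**Lemma 5.** *Let $Q^{ab}$ be deterministic orthogonal projections on $\mathbb C^K$. Suppose that they all vanish, or that $\max_{k,l}\|\Phi_{kl}\|\le n^{-\delta}r$. Then, for a constant $s_0$,*
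$$\mathrm{KL}_{J,j}\lesssim\frac1r\sum_{a,b}\operatorname{tr}\big((I-Q^{ab})\Gamma_j^{ab}\big)+\sum_{s=1}^{s_0}\frac1{r^{2s}}\sum_{a,b}\operatorname{tr}\big(G_s^{ab}Q^{ab}\Gamma_j^{ab}Q^{ab}\big)+o(1).$$

*Proof.* Let $\lambda_{\mathcal A}$ be the least eigenvalue of the conditional covariance of $y$. It is always at least $\eta$, and it is at least $1/2$ with overwhelming probability. So for fixed $m$, and any $Y\ge0$ with $\mathbb EY^2\le n^{O(1)}$,

$$\mathbb E[\lambda_{\mathcal A}^{-m}Y]\le2^m\,\mathbb EY+o(1). \tag{8}$$

Put $\rho=\nabla_{y_j}\log\pi_J+y_j$. If $\Xi$ is the conditional covariance of $y_j$, then $\rho=\mathbb E[(I-\Xi^{-1})y_j\mid y]$, which lies in $L^2$. Applying (F2) conditionally on the other samples gives $\mathrm{KL}_{J,j}\le\frac12\mathbb E|\rho|^2$.

By duality, it suffices to bound $\mathbb E\langle\rho,f\rangle$ over smooth compactly supported vector fields $f$ with $\mathbb E|f|^2\le1$. Let $u=(a,t)$ and $v=(b,t')$ range over the observed entries of sample $j$. Stein's identity, applied given $\mathcal A$, yields

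$$\mathbb E\langle\rho,f\rangle=\beta\sum_{u,v}\mathbb E[\Delta_{uv}\,\partial_vf_u],\qquad \Delta_{uv}=w_{tt'}^H\Delta^{ab}. \tag{9}$$

We use one estimate for all terms. Let $T_{uv}$ be tensors of order $m-1$, possibly depending on $\mathcal A$. For each $u$, regard $(T_{uv})_v$ as one tensor of order $m$. Then (F1) and Cauchy–Schwarz give

$$\Big|\sum_{u,v}\mathbb E\big[T_{uv}\cdot\nabla^{m-1}\partial_vf_u\big]\Big|^2\le m!\ \mathbb E\Big[\lambda_{\mathcal A}^{-m}\sum_{u,v}\|T_{uv}\|_F^2\Big]. \tag{10}$$

Put $z_{uv}=Q^{ab}w_{tt'}$, and split $w_{tt'}=(w_{tt'}-z_{uv})+z_{uv}$ in (9).

*The part with $w_{tt'}-z_{uv}$.* Use (10) with $m=1$. By (8), (4) and (2), the square of this part is $\lesssim r^{-1}\sum_{a,b}\operatorname{tr}((I-Q^{ab})\Gamma_j^{ab})+o(1)$. If all the projections vanish, we are done.

*The part with $z_{uv}$.* Apply Lemma 4 to $\partial_vf_u$. The term of order $s$ has the coefficient tensors $(\beta/r)^s\sum_k\overline{z_{uv}(k)}\,T_k^{s,ab}$. By (7) and (2), their squared norms sum to at most
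$$r^{-2s}\sum_{u,v}z_{uv}^HG_s^{ab}z_{uv}=r^{-2s}\sum_{a,b}\operatorname{tr}\big(G_s^{ab}Q^{ab}\Gamma_j^{ab}Q^{ab}\big).$$
Now use (10) with $m=2s+1$, followed by (8).

*The remainder.* Its coefficient tensors are
$$(\beta/r)^{s_0}\sum_{k,a'}\overline{z_{uv}(k)}\,\Delta_k(a',b)\,T_k^{s_0,aa'}.$$
We have $|z_{uv}|\le1$, and (7) gives $\|T_k^{s_0,aa'}\|_F\le(n^{-\delta}r)^{s_0}$. By (4), the expected squared norms therefore sum to at most $n^{C-2\delta s_0}$, where $C$ does not depend on $s_0$. Choose a constant $s_0>C/\delta$. Then (10) and (8) show that the remainder is $o(1)$. ∎

### C.3 Proof of Theorem 2

With all $Q^{ab}=0$, Lemma 5 gives
$$\mathrm{KL}_{J,j}\lesssim \frac1r\sum_k\Big(\sum_aP_{aj}(k,k)\Big)^2+o(1).$$
The average of the main term over $j$ is $\mathsf S$.

With all $Q^{ab}=I$, equation (7) and the bound $\|\Phi_{kl}\|\le r$ give
$$\sum_{a,b}\operatorname{tr}(G_s^{ab}\Gamma_j^{ab})=\sum_{k,l}\big[(\Phi_{kl,J}^H\Phi_{kl,J})^{s+1}\big]_{jj}\le r^{2s-2}\sum_{k,l}|\Phi_{kl}^H\Phi_{kl}e_j|^2.$$
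After division by $r^{2s}$, the average of the right side over $j$ is $\mathsf E$. Lemma 3 gives both claims. ∎

### C.4 Proof of Theorem 1(i)

We may assume $\mathcal I(\Omega)\le\log n$, since otherwise the claim is trivial. Take $\delta=\epsilon/5$. By (6), $|\Omega|\le n^{-\delta}d$.

We next check the condition on $\Phi_{kl}$. Let $m_1\ge m_2\ge\cdots$ be the row sizes of the mask. The $i$ largest rows hold at least $im_i$ entries and have $R\le i^2K$. Lemma 1 therefore gives
$$m_i^2\le\frac{2d\log n}{i^2}+\frac di\sqrt{\frac{2K\log n}n}.$$
By (2) and (1),
$$\frac{\|\Phi_{kl}\|^2}{r^2}\le\frac{\nu^2n}{d^2}\sum_im_i^2\lesssim\nu^2\Big(\frac nd+\sqrt{\frac nd}\,\Big)\log^{3/2}n=o(n^{-2\delta}).$$

Let $Q^{ab}$ project onto the eigenspaces of $\Gamma^{ab}$ with eigenvalue at most $r/n$. Write $\Gamma^{ab}=\Gamma^{ab}_-+\Gamma^{ab}_+$, where $\Gamma_-^{ab}=Q^{ab}\Gamma^{ab}Q^{ab}$. Then
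$$\mathcal I(\Omega)=\sum_{a,b}\Big(\frac n{r^2}\|\Gamma_-^{ab}\|_F^2+\frac1r\operatorname{tr}\Gamma_+^{ab}\Big).$$
In particular, the first term in Lemma 5 is at most $\mathcal I(\Omega)$.

All columns of $\Phi_{kl}$ are equal, so (7) becomes
$$\frac{G_s^{ab}}{r^{2s}}=\frac{|J|}{r^2}\,\Gamma^{ab}\circ\Upsilon_s,\qquad \Upsilon_s=\Big(\frac{|J|}{r^2}\sum_{a'}\Gamma^{a'a'}\Big)^{\circ(s-1)}.$$
The matrix $\Upsilon_s$ is positive semidefinite by the Schur product theorem. Its entries equal $(\|\Phi_{kl,J}\|/r)^{2s-2}$ and so lie in $[0,1]$. Consequently,
$$\operatorname{tr}\big((\Gamma_-^{ab}\circ\Upsilon_s)\Gamma_-^{ab}\big)\le\|\Gamma_-^{ab}\|_F^2,$$
$$\operatorname{tr}\big((\Gamma_+^{ab}\circ\Upsilon_s)\Gamma_-^{ab}\big)\le\frac rn\operatorname{tr}(\Gamma_+^{ab}\circ\Upsilon_s)\le\frac rn\operatorname{tr}\Gamma_+^{ab}.$$

Each term of order $s$ in Lemma 5 is thus at most $\mathcal I(\Omega)$ as well. Hence $\mathrm{KL}_{J,j}\lesssim\mathcal I(\Omega)+o(1)$, and Lemma 3 completes the proof. ∎

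## D PROOF OF THEOREM 1(ii)

If entries are discarded, (6) shows that the smaller mask still satisfies the hypothesis. So we may assume $M=|\Omega|\le n^{-\epsilon/5}d$.

The operator $\Gamma$ acts on the vector $(H_k(a,b))_k$ by the matrix $\Gamma^{ab}$. For real $F$, its spectrum on $\mathbb H$ is the union of the spectra of $\Gamma^{ab}=\Gamma^{ba}$ over $a\le b$. For the DFT, it has one eigenvalue $N_{ab}(h)/K$ for each set $\{(a,b,h),(b,a,-h)\}$. In both cases it contains at least half of the copies of every eigenvalue counted in $\mathcal I$. Therefore
$$g=2\sum_{\gamma\in\operatorname{spec}\Gamma}\psi(\gamma/r)\ge\tfrac12\mathcal I(\Omega)\ge\tfrac C2\log n.$$

### D.1 Dual Conditions

Let $P_\star=\sum_\ell\mathbf 1_{C_\ell}\mathbf 1_{C_\ell}^T/|C_\ell|$, and let $\|\cdot\|_\infty$ denote the largest absolute entry.

**Lemma 6.** *Suppose $S-\frac g2\mathbf 1\mathbf 1^T=B+W$ with $W$ symmetric, and*
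$$\big(2(Z_\star)_{ij}-1\big)B_{ij}\ge\frac{7g}{20}\ \text{ for all }i,j,\qquad \|W\|\le\frac{\epsilon ng}{10},\qquad \|WP_\star\|_\infty\le\frac g{20}.$$
*Then $Z_\star$ is the unique solution of (3).*

*Proof.* Put $\omega=\epsilon ng/10$. The matrix $\omega P_\star+(I-P_\star)W(I-P_\star)$ is a subgradient of $\omega\|\cdot\|_*$ at $Z_\star$. For a feasible $Z=Z_\star+Y$, the objective therefore increases by at least
$$\langle\omega P_\star-P_\star W-WP_\star+P_\star WP_\star,\ Y\rangle-\langle B,Y\rangle.$$
Since $P_\star$ averages over clusters, the first matrix has entries of size at most $g/10+3g/20$. Feasibility fixes the sign of each $Y_{ij}$, so $-\langle B,Y\rangle\ge\frac{7g}{20}\sum|Y_{ij}|$. The increase is at least $\frac g{10}\sum|Y_{ij}|$. ∎

### D.2 Verification of the Dual Conditions

Given the labels and the bases, write $\varphi_j=\mu_{\ell(j)}+\xi_j$. Here $\mu_\ell=\Psi\Gamma\Delta_\ell$ for cluster $\ell$, and $\mu_0=0$ for outliers. The $\xi_j$ are independent and centered.

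**Step 1: the means.** By (4), each $\mu_\ell$ with $\ell\ge1$ has covariance $\frac2r\Gamma V$. This operator has trace $g$, and its square has trace at most $2g$. So $\mathbb E|\mu_\ell|^2=g$, and $\mathbb E\langle\mu_\ell,\mu_{\ell'}\rangle^2\le2g$ for $\ell\ne\ell'$.

Write $\mu_\ell=\sum_i\zeta_i$ with $\zeta_i=\Psi\Gamma(X_i-\mathbb EX_i)$. By (5), $\mathbb E|\zeta_i|^2\le\mathbb E\tau_i^2\le1$. Each $\zeta_i$ is a Gaussian polynomial of degree two, so $\mathbb E|\zeta_i|^4\lesssim(\mathbb E|\zeta_i|^2)^2\le\mathbb E|\zeta_i|^2$. Hence
$$\operatorname{Var}|\mu_\ell|^2\le\sum_i\mathbb E|\zeta_i|^4+2\sum_{i\ne i'}\mathbb E\langle\zeta_i,\zeta_{i'}\rangle^2\lesssim g.$$

There are at most $1/\epsilon$ clusters. By Chebyshev's inequality and Lemma 2, with probability $1-o(1)$ we have, for all $\ell,\ell'\ge1$,

$$\big|\langle\mu_\ell,\mu_{\ell'}\rangle-g\mathbf 1_{\ell=\ell'}\big|\le\frac g{20},\qquad \|(\Delta_\ell)_\Omega\|\le\frac12,\qquad \|(V\Delta_\ell)_\Omega\|\le\frac12. \tag{11}$$

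We condition on such bases from now on.

**Step 2: linear functionals of the noise.** For $H\in\mathbb H$, the variable $\langle\xi_j,H\rangle$ is a centered quadratic form in the observed part of $x_j$. Its matrix is $(\Psi H)_\Omega$, whose Frobenius norm is $|V^{1/2}H|$. By (F3), $\operatorname{Cov}\xi_j\preceq8V$, and $\langle\xi_j,H\rangle$ has subexponential norm $O(|V^{1/2}H|)$.

For $H=\mu_\ell$ the matrix is $(V\Delta_\ell)_\Omega$. So (11) and (F3) give, with probability $1-o(1)$,

$$\max_{j,\ell}|\langle\xi_j,\mu_\ell\rangle|\lesssim\sqrt{g\log n}+\log n. \tag{12}$$

**Step 3: the weighted norm of the noise.** We claim that, with overwhelming probability,

$$\max_j|V^{1/2}\xi_j|^2\lesssim ng. \tag{13}$$

Each of these variables has expectation at most $8\operatorname{tr}V^2\le4ng$. View $|V^{1/2}\xi_j|$ as a function of the zero-filled sample $x$. Its gradient has the form $2H_\Omega x$, where $H=\Psi V^{1/2}H'$ and $\|H'\|_F\le1$. Therefore
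$$|H_\Omega x|\le|Hx|\le\|H\|_F\max_k|\hat x^{(k)}|\le\sqrt{n/r}\,\max_k|\hat x^{(k)}|.$$
Each $\hat x^{(k)}$ is Gaussian with $\mathbb E|\hat x^{(k)}|^2\le2\nu M/K$. By (F3), the $L^q$ deviation of $|V^{1/2}\xi_j|$ from its mean is $O(q\sqrt{n\nu M/d})=o(\sqrt n)$. This proves (13).

**Step 4: column sums.** Let $W^0_{ij}=\langle\xi_i,\xi_j\rangle$ for $i\ne j$, with zero diagonal. Condition on a single $\xi_j$ obeying the bound in (13). The entries of column $j$ are then independent and centered, with subexponential norm $O(\sqrt{ng})$. Apply Bernstein's inequality to these entries, and to their squares truncated at $O(ng\log^2n)$. With probability $1-O(n^{-5})$, for all $j$ and $\ell$,

$$\Big|\sum_{i\in C_\ell}W^0_{ij}\Big|\lesssim n\sqrt{g\log n},\qquad \sum_i(W^0_{ij})^2\lesssim n^2g. \tag{14}$$

**Step 5: the spectral norm.** Truncate at (13) and apply (F4). With probability $1-O(n^{-5})$,
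$$\Big\|\sum_i(V^{1/2}\xi_i)(V^{1/2}\xi_i)^T\Big\|\lesssim n+ng\log n\lesssim ng\log n.$$

Fix $T\subseteq[n]$, and condition on values of $(\xi_i)_{i\in T}$ for which the partial sum over $T$ obeys this bound. The columns of the submatrix $W^0_{T,T^c}$ are then independent. Since $\operatorname{Cov}\xi_j\preceq8V$, their second moment matrices have norm $O(ng\log n)$. Truncate the columns at the norm in (14) and apply (F4) again. This gives $\|W^0_{T,T^c}\|\le b$ with probability $1-O(n^{-5})$, where $b=O(n\sqrt{g\log n})$.

By Markov's inequality, with probability $1-o(1)$ this bound holds for at least $7/8$ of all subsets $T$. The matrix $W^0$ is four times the average of the zero-padded submatrices $W^0_{T,T^c}$, and each of them has norm at most $\|W^0\|$. Hence $\|W^0\|\le4b+\|W^0\|/2$, so

$$\|W^0\|\lesssim n\sqrt{g\log n}. \tag{15}$$

**Step 6: conclusion.** Put
$$B_{ij}=\langle\mu_{\ell(i)},\mu_{\ell(j)}\rangle+\langle\mu_{\ell(i)},\xi_j\rangle+\langle\xi_i,\mu_{\ell(j)}\rangle-\frac g2.$$
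For large $C$, the bound in (12) is at most $g/20$. Together with (11), this gives the first condition of Lemma 6.

The matrix $W=S-\frac g2\mathbf 1\mathbf 1^T-B$ equals $W^0$ plus a diagonal matrix of norm at most $2g$. For large $C$, (15) gives the second condition and (14) gives the third. ∎

## E PROOF OF THEOREM 3

### E.1 Sufficiency

By Theorem 1(ii), it is enough to show that $\mathcal I\ge C\log n$. For part (c), this is (6). For parts (a) and (b), consider a crop of size $M$.

If $M>K$, the crop contains $i=\lfloor M/K\rfloor$ full rows. They hold $iK\ge M/2$ entries and have $R\le i^2K$. Since $r\le n$, Lemma 1 gives
$$\mathcal I\ge \frac{M^2}{8d}=\frac18\Big(\frac M{M_0}\Big)^2\log n.$$

If $M\le K$, the crop lies in one row, so $R\le K$. Lemma 1 gives $\mathcal I\ge\frac12\min\{(M/M_0)^2,(M/M_2)^4\}\log n$. This proves sufficiency in (b).

For (a), we show that $R\le2M$ when $M\le K$. Under the DFT, the crop has at most $2M-1$ lags. Under the DCT, $F_{kt}=c_k\cos(\pi k(t+\frac12)/K)$, and so
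$$w_{tt'}(k)=\frac{c_k^2}2\Big(\cos\frac{\pi k(t-t')}K+\cos\frac{\pi k(t+t'+1)}K\Big).$$
These vectors lie in the span of the $2M$ vectors $(c_k^2\cos(\pi kh/K))_k$ with $0\le h<2M$. Lemma 1 now gives $\mathcal I\ge\frac14\min\{(M/M_0)^2,(M/M_1)^3\}\log n$.

### E.2 Necessity

Suppose each sample has at most $M$ observed entries. By (2),

$$\mathsf S\le\frac{\nu M^2}d,\qquad \frac{\|\Phi_{kl}\|^2}{r^2}\le\frac{\nu^2nM^2}{d^2},\qquad \sum_{k,l}\|\Phi_{kl}\|_F^2\le nM. \tag{16}$$

In each case below we apply Theorem 2 with $\delta=\epsilon/8$ and take $c_0$ small.

**Proof of (a).** If $M\le2c_0M_0$, then $\mathsf S\le8c_0^2\log n$. Otherwise $M\le2c_0M_1$. Then (16) gives $\|\Phi_{kl}\|^2/r^2\lesssim\log n/M_1\le n^{-1/3}\log n$, and
$$\mathsf E\le\frac{\max_{k,l}\|\Phi_{kl}\|^2}{nr^2}\sum_{k,l}\|\Phi_{kl}\|_F^2\le\frac{4nM^3}{d^2}\le32c_0^3\log n.$$

**Proof of (b).** For a fixed unit vector $x$, the vector $Fx$ is uniform on the sphere, and $\mathbb E\|Fx\|_4\le(3/K)^{1/4}$. By concentration on the sphere, $\|Fx\|_4$ exceeds this value by $u$ with probability at most $2e^{-c'Ku^2}$, for an absolute constant $c'>0$.

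Take a $\frac12$-net of the unit sphere on each support of size $m$. These nets contain at most $(5K)^m$ points in total. A union bound shows that, with probability $1-o(1)$, for all $m$ and all $m$-sparse $x$,
$$\|Fx\|_4\lesssim\Big(K^{-1/4}+\sqrt{m\log n/K}\Big)|x|.$$
Concentration of the individual entries also gives $\nu\lesssim\log n$. Fix such an $F$.

Consider any mask, and put $m=|\Omega_{aj}|$. Column $l$ of $P_{aj}$ is $Fx$ with $x_t=F_{lt}\mathbf 1_{t\in\Omega_{aj}}$. This vector is $m$-sparse, and $|x|^2\lesssim m\log n/K$. Hence
$$\Big(\sum_{k,l}|P_{aj}(k,l)|^4\Big)^{1/2}\lesssim\frac{m\log n}K+\frac{m^2\log^2n}{K^{3/2}}.$$
By Minkowski's inequality,
$$\mathsf E\le\frac1{nr^2}\sum_{k,l}\|\Phi_{kl}\|_F^4\lesssim\frac{nM^2\log^2n}{d^2}+\frac{nM^4\log^4n}{d^2K}.$$

If $M\le2c_0M_0/\log n$, then $\mathsf S=O(1)$. Otherwise $M\le2c_0M_2/\log n$. In that case the first term above and $\|\Phi_{kl}\|^2/r^2$ are both $O(\sqrt{n\log n/d})$, and the second term is $O(c_0^4\log n)$.

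**Proof of (c).** Let each entry be observed with probability $p=M/(n_1K)$. An estimator may discard entries, so it suffices to treat $M=2c_0M_0$ and $M=2c_0M_3$. Both are at least $c_0n^{1/4}$. By Chernoff's bound, with probability $1-o(1)$ every sample has at most $2M$ observed entries and every horizontal slice has at most $2nM/n_1$. We apply Theorem 2 to each such mask and average.

First let $M=2c_0M_0$. The sum $\sum_aP_{aj}(k,k)$ has mean $M/K$ and variance at most $\nu M/K^2$. So $\mathbb E\,\mathsf S\le(M^2+\nu M)/d=4c_0^2\log n+o(1)$.

Now let $M=2c_0M_3$, and put $\kappa=nM^2/(n_1d^2)\le\sqrt{n\log n/d}$. A squared spectral norm is at most the product of the largest absolute row sum and the largest absolute column sum. Thus (2) gives $\|\Phi_{kl}\|^2/r^2\le4\nu^2\kappa$.

The entries of $\Phi_{kl}$ are i.i.d. with mean $p\mathbf 1_{k=l}$. Their second and fourth absolute moments satisfy
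$$\sigma_2\le p^2\mathbf 1_{k=l}+\frac{p\nu}K,\qquad \sigma_4\lesssim p^4\mathbf 1_{k=l}+\frac{p^2\nu^2}{K^2}+\frac{p\nu^3}{K^3}.$$
Expanding according to which row and column indices coincide gives
$$\mathbb E\|\Phi_{kl}^H\Phi_{kl}\|_F^2\le n^2n_1^2p^4\mathbf 1_{k=l}+(n^2n_1+nn_1^2)\sigma_2^2+nn_1\sigma_4.$$
Summing over $k,l$ and using $n_1\le n$, we obtain
$$\mathbb E\,\mathsf E\lesssim\frac{nn_1^2Kp^4}{r^2}+\nu^2\kappa+\frac{\nu^3M}{d^2}=16c_0^4\log n+o(1).$$
Theorem 2 completes the proof. ∎
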